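\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hF}{\widehat{\mathbb{F}}}
\newcommand{\Kb}{{\bar K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Unbiased Blocked Scores and Consistent Parameter Estimation in High-Dimensional State-Space Models}
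\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocked particle smoothers avoid the curse of dimensionality at the price of an error which disappears only if the blocks grow. We ask whether this error biases the parameter estimates computed from them. First, we show that blocking the \emph{backward} recursion causes no bias. With exact filters, the blocked score is a mean-zero martingale for blocks of any size and without any mixing condition, although it generally differs from the true score. Blocking the \emph{filter}, in contrast, can shift the estimates by an amount inversely proportional to the block size. We therefore replace the blocked filter by filters which ignore distant observations, and which keep the score unbiased. For weakly interacting models with non-degenerate Fisher information, we prove that sufficiently enlarged blocks of a fixed size give consistent and asymptotically normal estimates as the time horizon or the model dimension grows. The loss of efficiency decays exponentially in the enlargement, and $N$ particles add an error of order $N^{-1/2}$, uniformly in time and dimension. Finally, we give a model in which gradient ascent with the smallest blocks descends the likelihood.
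\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{aximum-likelihood} estimation in state-space models rests on smoothing, because the score is the expectation of an additive functional under the joint smoothing distribution. Particle approximations of such expectations break down when the dimension $V$ of the state is large \cite{bengtsson}. Blocking offers a remedy for models with local interactions. It was developed for filtering in \cite{boyen,rvh15,rvh14}. Finke and Singh \cite{fs} extended it to smoothing by introducing blocked backward kernels, and they used the resulting approximation of the score to estimate static parameters. Related localisations have since been analysed for factorial hidden Markov models \cite{rimella}, combined with iterated filtering \cite{ningionides} and combined with twisting \cite{ning}.

To our knowledge, the existing bounds on the blocking error of such smoothers and estimators hold for each data set and vanish only as the blocks grow. Summed over $T$ time steps and $V$ components, they permit an error of order $TV$ in the score, whereas the score at the true parameter is only of order $\sqrt{TV}$. This suggests that fixed blocks lead to inconsistent estimates. Growing the blocks is expensive, since the variance bounds are exponential in their size.

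Approximations which preserve unbiasedness are known in other settings. The result closest to ours is that of Nemeth, Fearnhead and Mihaylova \cite[Theorem~5.2]{nemeth}, who show that a score recursion with shrinkage over time still gives an unbiased estimating equation. Composite likelihoods \cite{varin,andrieu} obtain such equations by leaving out data. Bagged filters \cite{ionides} weight simulations of the whole system by nearby observations only. We borrow the idea of leaving out distant data, but these works do not treat backward kernels which forget part of the state.

Our aim is to determine whether blocking biases the parameter estimates and, if so, which of the two blocking steps is responsible. Section~\ref{sec:main} contains the following contributions.
\begin{itemize}
\item In Subsection~\ref{sub:breakdown}, we show that the blocked filter with blocks of size $b$ can cause an asymptotic error of order $1/b$, however much the blocks of the smoother are enlarged (Proposition~\ref{prop:breakdown}).
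\item In Subsection~\ref{sub:algorithm}, we combine blocked smoothing with particle filters which discard observations instead of dependencies.
\item In Subsection~\ref{sub:theory}, we show that the blocked score is exactly unbiased when it is based on the limits of these filters or on the exact filter (Proposition~\ref{prop:martingale}). We deduce consistency and asymptotic normality for fixed blocks (Proposition~\ref{prop:clt}), a bound on the loss of efficiency (Proposition~\ref{prop:efficiency}) and a guarantee for the particle implementation (Proposition~\ref{prop:particles}).
\end{itemize}
In Section~\ref{sec:example}, we show that the blocked score, while unbiased, can be a negative multiple of the true score.

\section{Blocked Filtering and Smoothing}

In this section, we recall the models and approximations of \cite{fs}. Particles are introduced only in Subsection~\ref{sub:algorithm}.

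\subsection{State-Space Models}

Let $\V$ be the vertex set of a graph with $V$ vertices. Write $\cN_k(K)$ for the set of vertices within distance $k$ of $K\subseteq\V$. Fix $R\ge1$ and put $\cN:=\cN_R$. The states $X_t=(X_{t,v})_{v\in\V}\in\X$ and the observations $Y_t=(Y_{t,v})_{v\in\V}$ take values in products of Polish spaces. With respect to product reference measures, the initial, transition and observation densities are positive and of the form
\[
m(x)=\prod_{v\in\V} m_v(x_v),\qquad p(z,x)=\prod_{v\in\V} p_v(z,x_v),\qquad g(x,y)=\prod_{v\in\V} g_v(x_v,y_v),
\]
where $p_v(z,x_v)$ depends on $z$ only through $z_{\cN(v)}$. Products over $v\in K$ are denoted by $p_K$ and $g_K$. At time $1$, $p_v$ is to be read as $m_v$. The densities depend on a parameter $\theta$, which we display only when necessary. The number of observed components is $n:=TV$.

We consider additive functionals
\[
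F_T=\sum_{t=1}^T\sum_{v\in\V}f_{t,v}(X_{t-1,\cN(v)},X_{t,v},Y_{t,v}),\qquad \F_T:=\E[F_T\mid Y_{1:T}],
\]
and write $f_{t,K}:=\sum_{v\in K}f_{t,v}$ and $F_{T,K}:=\sum_{t\le T}f_{t,K}$. For $f_{t,v}=f^\theta_{t,v}:=\nabla_\theta\log(p_v^\theta g_v^\theta)$, Fisher's identity shows that $\F_T$ is the score, which we denote by $S_*^\theta$. We assume throughout that the densities may be differentiated under the integral sign, so that
\begin{equation}\label{eq:centred}
\E_\theta[f^\theta_{t,v}\mid X_{1:t-1},Y_{1:t-1}]=0.
\end{equation}

\subsection{Blocked Smoothing}

Let $\cK$ be a partition of $\V$, and choose an enlarged block $\Kb\supseteq K$ for each $K\in\cK$. Given approximations $\nu_t$ of the filters, which may depend on $K$, the blocked backward kernels and the blocked smoother for $K$ are
\begin{equation}\label{eq:smoother}
B_t(x,\dd z):=\frac{p_\Kb(z,x)\,\nu_t(\dd z)}{\int p_\Kb(z',x)\,\nu_t(\dd z')},\qquad
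\Q^K_T(\dd x_{1:T}):=\nu_T(\dd x_T)\prod_{t=1}^{T-1}B_t(x_{t+1},\dd x_t).
\end{equation}
The approximation of $\F_T$ is $\hF_T:=\sum_{K\in\cK}\hF_{T,K}$, where $\hF_{T,K}:=\Q_T^K(F_{T,K})$. It involves only the marginals of $\nu_t$ on $\cN(\Kb)$. As in standard forward smoothing \cite{dds}, it can be computed recursively: $\hF_{t,K}=\nu_t(\alpha_t)$, where $\alpha_1:=f_{1,K}$ and
\begin{equation}\label{eq:forward}
\alpha_t(x):=\int B_{t-1}(x,\dd z)\,[\alpha_{t-1}(z)+f_{t,K}(z,x,y_t)].
\end{equation}
For $f_{t,v}=f_{t,v}^\theta$, we call $\hF_T$ the \emph{blocked score} and denote it by $S^\theta$.

\subsection{Blocked Filtering}

The \emph{blocked filter} $\tilde\pi_t$ is the large-sample limit of the blocked particle filter \cite{rvh15}. It is exact at time $1$. Thereafter, $\tilde\pi_t=\bigotimes_{K\in\cK}\tilde\pi_{t,K}$, where $\tilde\pi_{t,K}$ has a density proportional to $g_K(x,y_t)\int p_K(z,x)\,\tilde\pi_{t-1}(\dd z)$. The analysis in \cite{fs} takes $\nu_t$ to be either $\tilde\pi_t$ or the exact filter.

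\section{Parameter Estimation with Fixed Blocks}\label{sec:main}

In this section, we separate the effect of blocking the filter from that of blocking the backward kernels. The data are always generated by the model, with true parameter $\theta_0$.

\subsection{Windowed Filters}

For each $K\in\cK$, choose a \emph{window} $O_K\supseteq K$. The \emph{windowed filter} for $K$ is
\begin{equation}\label{eq:window}
\nu_t:=\mathbb{P}(X_t\in\cdot\mid Y_{1:t,O_K}).
\end{equation}
It retains the full dynamics and omits the observations outside the window. The choice $O_K=\V$ gives the exact filter. The choice $\Kb=O_K=\V$ gives $\hF_T=\F_T$.

\subsection{Assumptions}

Unbiasedness will require neither of the following assumptions. We use them to control the fluctuations of the blocked score.

\begin{assumption}[strong mixing and smoothness]\label{as:mixing}
The reference measures are probability measures, and $\card\cN(v)\le\Delta$ for all $v$. The parameter set $\Theta$ is a closed Euclidean ball centred at $\theta_0$. For some $\varepsilon>1$, the densities $m_v$, $p_v$ and $g_v$ take values in $[\varepsilon^{-1},\varepsilon]$. The first two derivatives of their logarithms with respect to $\theta$ exist and are bounded by $L$.
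\end{assumption}

\begin{assumption}[dependence]\label{as:dependence}
For some integer $\ell$, one of the following holds.
\begin{enumerate}
\item[a)] \emph{Weak interactions.} The set $\V$ is partitioned into \emph{cells}, each of cardinality and diameter at most $\ell$, such that $p_v(z,x_v)\le\e^\delta p_v(z',x_v)$ for all $\theta$ whenever $z$ and $z'$ agree on the cell containing $v$. Here $\delta\le\delta_0$, where $\delta_0=\delta_0(\varepsilon,\Delta,\ell)>0$ is fixed in Appendix~\ref{app:asymptotics}.
\item[b)] \emph{Short horizon.} We have $T\le\ell$, and each set $\Kb\cup O_K$ has diameter at most $\ell$.
\end{enumerate}
\end{assumption}

Cells need not be related to blocks. With single-vertex cells, Assumption~\ref{as:dependence}a is a condition of the type used in \cite{rvh14}. It also covers any model of fixed dimension: take the connected components as cells, $\ell=V$ and $\delta=0$. Assumption~\ref{as:dependence}b allows interactions of any strength in any dimension.

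Unless stated otherwise, constants depend only on $(\varepsilon,L,\Delta,R,\ell)$ and on the dimension and radius of $\Theta$. In particular, they do not depend on $T$ or $V$.

\subsection{Breakdown under the Blocked Filter}\label{sub:breakdown}

Our first result, proved in Appendix~\ref{app:breakdown}, shows that the blocked filter leads to inconsistent estimates even in a weakly interacting model.

\begin{proposition}\label{prop:breakdown}
There are a constant $c_0>0$ and a translation-invariant model on the cycle with $V$ vertices which satisfies Assumptions~\ref{as:mixing} and \ref{as:dependence}a and has the following properties for $T\ge3$. Its Fisher information is at least $c_0n$. If $\cK$ consists of two or more arcs of $b$ vertices each and $\nu_t=\tilde\pi_t$, then, for fixed $b$ and any choice of the enlarged blocks,
\[
\mathbb{P}\bigl(S^\theta=0\text{ for some }\theta\text{ with }|\theta-\theta_0|\le c_0/b\bigr)\to0\qquad\text{as }n\to\infty.
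\]
\end{proposition}

The statement includes $\Kb=\V$, in which case the backward recursion is not blocked at all.

\subsection{Proposed Algorithm}\label{sub:algorithm}

From now on, $\nu_t$ is the windowed filter \eqref{eq:window}. Algorithm~\ref{alg:main} approximates it by a bootstrap particle filter and inserts the result into blocked forward smoothing \cite[Algorithm~5]{fs}. Steps with index $i$ are carried out conditionally independently for $i=1,\dots,N$.

\begin{algorithm}[blocked forward smoothing with windowed filters]\label{alg:main}\leavevmode
\begin{enumerate}
\item For each $K\in\cK$, in parallel, run a separate particle system as follows.
\begin{enumerate}
\item At time $1$, draw $X_1^i\sim m$. Set $W_1^i\propto g_{O_K}(X_1^i,y_1)$ and $\alpha_1^i:=f_{1,K}(X_1^i,y_1)$.
\item At time $t>1$, draw $X_t^i\sim\sum_jW_{t-1}^j\,p(X_{t-1}^j,\cdot)$. Set $W_t^i\propto g_{O_K}(X_t^i,y_t)$ and
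\[
\alpha_t^i:=\frac{\sum_jW_{t-1}^j\,p_\Kb(X_{t-1}^j,X_t^i)\,[\alpha_{t-1}^j+f_{t,K}(X_{t-1}^j,X_t^i,y_t)]}{\sum_jW_{t-1}^j\,p_\Kb(X_{t-1}^j,X_t^i)}.
\]
\end{enumerate}
\item Return the sum over all blocks of $\sum_iW_T^i\alpha_T^i$.
\end{enumerate}
\end{algorithm}

The weights are local, as in the blocked particle filter, but whole state vectors are resampled. For blocks and windows of bounded size, one time step costs $\mathcal{O}([NV+N^2]\card\cK)$ operations. We denote the output for the score by $S^{\theta,N}$.

\subsection{Theoretical Analysis}\label{sub:theory}

\subsubsection{Bias}
Fix $K\in\cK$ and define
\[
\cG_t:=\sigma(Y_{1:t,O_K}),\qquad \cH_t:=\cG_{t-1}\vee\sigma(X_{t,\Kb},Y_{t,K}),\qquad A_t:=\alpha_t(X_t),
\]
with $A_0=\hF_{0,K}=0$. Let $A_t^*$ be the variable $A_t$ obtained for $\Kb=\V$. Proposition~\ref{prop:martingale}, proved in Appendix~\ref{app:martingale}, identifies blocked smoothing as a succession of conditional expectations under the true model. All quantities in it are evaluated at the parameter which generates the data.

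\begin{proposition}[unbiasedness]\label{prop:martingale}
Let the $f_{t,v}$ be integrable. The following statements hold for all blocks, enlarged blocks and windows.
\begin{enumerate}
\item We have $A_t=\E[A_{t-1}+f_{t,K}\mid\cH_t]$ and $\hF_{t,K}=\E[A_t\mid\cG_t]$. In particular, $\E[\hF_T]=\E[\F_T]$.
\item For the score, $(\hF_{t,K})_{t\ge0}$ is a $(\cG_t)$-martingale, and $\E|\hF_{T,K}|^2\le\sum_{t\le T}\sum_{v\in K}\E|f_{t,v}|^2$. In particular,
\begin{equation}\label{eq:unbiased}
\E_\theta[S^\theta]=0\qquad\text{for every }\theta.
\end{equation}
\item If the $f_{t,v}$ are real and square integrable, then
\[
\E\bigl[(\hF_{T,K}-\E[F_{T,K}\mid\cG_T])^2\bigr]\le\sum_{t=1}^T\E[\var(A_t^*\mid\cH_t)].
\]
\end{enumerate}
\end{proposition}

The $\sigma$-fields $\cH_t$ are not nested, so each step of the recursion may lose information. However, no step changes the conditional mean given the past observations in the window. With exact filters, all blocks share one filtration, and the whole blocked score is a martingale in $T$.

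\begin{remark}
Suppose that independent draws from the exact filter are available, as in \cite[Assumption~5c]{fs}. Under Assumption~\ref{as:mixing}, an accept--reject step like that of \cite{douc} samples exactly from $B_t(x,\cdot)$, using at most $\varepsilon^{2\card\Kb}$ draws on average. One backward path per block then already gives an estimate of the score with mean zero.
\end{remark}

\subsubsection{Consistency}
By \eqref{eq:unbiased}, $S^\theta=0$ is an unbiased estimating equation in the sense of Godambe \cite{godambe}. Writing $S:=S^{\theta_0}$ and $S_*:=S_*^{\theta_0}$, define
\[
\cI:=n^{-1}\E[S_*S_*^\top],\qquad J:=n^{-1}\E[SS_*^\top],\qquad \varSigma:=n^{-1}\E[SS^\top].
\]
These matrices are bounded under our assumptions. The next three results are proved in Appendix~\ref{app:asymptotics}.

\begin{proposition}[consistency and asymptotic normality]\label{prop:clt}
Consider a sequence of models, horizons, blocks and windows which satisfy Assumptions~\ref{as:mixing} and \ref{as:dependence} with the same constants. Suppose that $n\to\infty$, $\varSigma\to\varSigma_\infty$ and $J\to J_\infty$, where $J_\infty$ is invertible. Then there is an $r>0$ such that, with probability tending to one, the blocked score has a root within distance $r$ of $\theta_0$. Any measurable choice $\hat\theta$ of such a root satisfies
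\[
\sqrt{TV}\,(\hat\theta-\theta_0)\Rightarrow\mathrm{N}(0,J_\infty^{-1}\varSigma_\infty J_\infty^{-\top}).
\]
\end{proposition}

The blocks may consist of single vertices, and either $T$ or $V$ may stay bounded.

\subsubsection{Efficiency}
We now show that a fixed enlargement guarantees that $J$ is invertible and makes the estimator almost efficient.

\begin{proposition}[efficiency]\label{prop:efficiency}
Let Assumptions~\ref{as:mixing} and \ref{as:dependence}a hold, and let $\Kb\cap O_K\supseteq\cN_k(K)$ for all $K\in\cK$, where $k\ge0$. There are constants $c_1,c_2>0$ with the following properties.
\begin{enumerate}
\item If $|f_{t,v}|\le1$ for all $t$ and $v$, then $\E[(\hF_T-\F_T)^2]\le c_1\e^{-c_2k}\,TV$.
\item Let $\cI\succeq\sigma\Id$ for some $\sigma>0$. If $k$ exceeds a constant which also depends on $\sigma$, then $J+J^\top\succeq\sigma\Id$ and
\[
0\preceq J^{-1}\varSigma J^{-\top}-\cI^{-1}\preceq c_1\sigma^{-2}\e^{-c_2k}\,\Id.
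\]
\end{enumerate}
\end{proposition}

Thus, the blocking error of an additive functional is of order $\sqrt{TV}$ rather than $TV$. Any prescribed efficiency below one is attained with an enlargement which does not depend on the amount of data.

\subsubsection{Particle Approximation}
Finally, we consider gradient ascent based on Algorithm~\ref{alg:main}. Let $\Pi$ be the projection onto a closed convex set $\Theta'\subseteq\Theta$. Starting from $\theta[0]\in\Theta'$ and using new particles in each iteration, set
\begin{equation}\label{eq:ascent}
\theta[q+1]:=\Pi\bigl(\theta[q]+\tau n^{-1}S^{\theta[q],N}\bigr).
\end{equation}

\begin{proposition}[particle error]\label{prop:particles}
Under Assumptions~\ref{as:mixing} and \ref{as:dependence}, there is a constant $c_3$, which also depends on $\max_K\card(\Kb\cup O_K)$, with the following properties.
\begin{enumerate}
\item For all $\theta$ and all data, $\E[\,|S^{\theta,N}-S^\theta|\mid Y_{1:T}]\le c_3\,n/\sqrt N$.
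\item Let $J+J^\top\succeq\sigma\Id$ for some $\sigma>0$. There are constants $r,\tau_0>0$, which also depend on $\sigma$, such that if $0<\tau\le\tau_0$ and $\theta_0\in\Theta'\subseteq\{\theta:|\theta-\theta_0|\le r\}$, then
\[
\E|\theta[q]-\theta_0|\le r\Bigl(1-\frac{\tau\sigma}{8}\Bigr)^q+\frac{c_3}{\sigma}\Bigl(\frac1{\sqrt{TV}}+\frac1{\sqrt N}\Bigr).
\]
\end{enumerate}
\end{proposition}

The last bound contains no blocking bias, and it holds on every graph of bounded degree.

\section{A Blocked Score with the Wrong Sign}\label{sec:example}

In this section, we show that unbiasedness alone does not make \eqref{eq:ascent} an ascent method.

\begin{example}\label{ex:sign}
Take the cycle with $R=1$ and uniform reference measures. Let $X_{t,v}=(\zeta,\eta,\zeta',\eta',\eta'')_{t,v}\in\{-1,1\}^5$ and $Y_{t,v}\in\{-1,1\}$. For $0<a\le1/2$ and $|\theta|\le1/8$, set $m_v=1$, $g_v=1+aY_{t,v}\eta''_{t,v}$ and
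\[
p_v=\bigl(1+a\zeta_{t,v}\eta_{t,v}+\theta[\eta_{t,v}-\zeta_{t,v}]\bigr)(1+a\zeta'_{t,v}\zeta_{t-1,v})(1+a\eta'_{t,v}\eta_{t-1,v-1})(1+a\eta''_{t,v}\eta'_{t-1,v+1}).
\]
A noisy copy of $\zeta$ remains at $v$, while a noisy copy of $\eta$ visits $v+1$, returns and is observed. Assumptions~\ref{as:mixing} and \ref{as:dependence}a hold for small $a$. We use exact filters and $K=\Kb=\{v\}$.

The groups $(\zeta_{t,v},\eta_{t,v},\zeta'_{t+1,v},\eta'_{t+1,v+1},\eta''_{t+2,v},Y_{t+2,v})$ are independent. Only those with $2\le t\le T-2$ contribute to either score. Fix such a group and drop the indices. Its term $f=f^\theta_{t,v}$ is a function of $(\zeta,\eta)$ and contributes $\E[f\mid Y]$ to $S_*^\theta$. By Proposition~\ref{prop:martingale}, the blocked recursion conditions $f$ on $\zeta'$, then on $(\eta'',Y)$ and finally on $Y$. Its contribution to $S^\theta$ is therefore $\E[\E[f\mid\zeta']\mid Y]$.

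We have $\E\zeta'=-a\theta$, $\E Y=a^3\theta$ and $\operatorname{cov}(\zeta',Y)=a^4(a+\theta^2)$. As $\zeta'$ and $Y$ are binary, Fisher's identity and linear regression give
\[
\E[f\mid Y]=a^3\,\frac{Y-\E Y}{\var Y},\qquad
\E[f\mid\zeta']=-a\,\frac{\zeta'-\E\zeta'}{1-a^2\theta^2},\qquad
\E[\zeta'-\E\zeta'\mid Y]=a^4(a+\theta^2)\,\frac{Y-\E Y}{\var Y}.
\]
Hence, for all data and all $\theta$,
\[
S^\theta=-\frac{a^2(a+\theta^2)}{1-a^2\theta^2}\,S_*^\theta.
\]
The two scores have the same roots, but blocked gradient ascent moves in the direction in which the likelihood decreases.
\end{example}

\begin{remark}
Parts 2 and 3 of \cite[Lemma~1]{fs} together state that, with exact filters and $\Kb=K$, the blocked and exact smoothers agree on $K$ for every data set. Example~\ref{ex:sign} shows that this identity fails in general. The equality of means in Proposition~\ref{prop:martingale} does not rely on it.
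\end{remark}

\section{Summary}

We have shown that blocked backward kernels leave the score unbiased, provided that they are built from exact or windowed filters. The inconsistency of blocked parameter estimation originates in the blocked filter. Once that filter is replaced, enlarging the blocks serves to secure the direction of the score and to gain efficiency, and the blocks need not grow with $T$ or $V$.

Our results require a correctly specified model, and the guarantees for the estimators are local in $\theta$. Propositions~\ref{prop:clt}--\ref{prop:particles} also require bounded densities, so that only Proposition~\ref{prop:martingale} applies to the linear-Gaussian benchmark of \cite{fs}.

\appendices

\section{Proof of Proposition~\ref{prop:breakdown}}\label{app:breakdown}

\begin{proof}
Take $R=1$, uniform reference measures, $X_{t,v}=(\xi,\zeta,\eta,\omega)_{t,v}\in\{-1,1\}^4$ and $Y_{t,v}\in\{-1,1\}$. Let $\Theta=[0,2]$, $\theta_0=1$ and $0<a\le1/8$. Set $m_v=1$, $g_v=1+aY_{t,v}\omega_{t,v}$ and
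\[
p_v=(1+a\zeta_{t,v}\xi_{t-1,v})(1+a\eta_{t,v}\xi_{t-1,v-1})\bigl(1+a\theta\omega_{t,v}[1+\zeta_{t-1,v}\eta_{t-1,v+1}]\bigr).
\]
Assumption~\ref{as:mixing} holds with $\varepsilon=\Delta=3$ and $L=1$. We fix $a$ so small that Assumption~\ref{as:dependence}a holds with $\ell=1$.

Partition the variables into the groups $(\xi_{t-2,v},\zeta_{t-1,v},\eta_{t-1,v+1},\omega_{t,v},Y_{t,v})$, omitting members whose time index is out of range. Each factor above involves a single group. The $Y_{t,v}$ are thus independent, with mean $a^2\theta$ for $t=2$ and $a^2\theta(1+a^2)$ for $t\ge3$. In particular, the Fisher information is at least $a^4n/2$.

For the same reason, the blocked filters and the blocked backward kernels are products over the groups. Let $t\ge2$ and $v\in K$. No factor at time $t+1$ involves $\omega_{t,v}$, so this variable has the same law under $\Q_T^K$ as under $\tilde\pi_t$. Since $v\in\Kb$, the law of $(\zeta_{t-1,v},\eta_{t-1,v+1},\omega_{t,v})$ under $\Q^K_T$ is then proportional to
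\[
\tilde\pi_{t-1}(\zeta,\eta)\,(1+a\theta\omega[1+\zeta\eta])\,(1+aY_{t,v}\omega).
\]
Integrating $f^\theta_{t,v}$ against this law gives
\[
S^\theta=\sum_{t=2}^T\sum_{v\in\V}\frac{a^2\mu_{t,v}Y_{t,v}}{1+a^2\theta\mu_{t,v}Y_{t,v}},\qquad \mu_{t,v}:=1+\tilde\pi_{t-1}(\zeta_v\eta_{v+1}).
\]
Here $\mu_{t,v}=1+a^2$ if $t\ge3$ and $v$ and $v+1$ lie in the same block, and $\mu_{t,v}=1$ otherwise.

At $\theta=1$, all terms have mean zero except the $(T-2)V/b$ terms with $t\ge3$ and $\mu_{t,v}=1$. Each of these equals $a^2(Y_{t,v}-a^2)/(1-a^4)$ and has mean $a^6/(1-a^4)$. Thus $\E[S^1]\ge a^6n/(3b)$ and $\var(S^1)\le n$, so that $S^1>a^6n/(4b)$ with probability tending to one. Every term is $1$-Lipschitz in $\theta$. The claim follows with $c_0:=a^6/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:martingale}}\label{app:martingale}

\begin{proof}
Given $\cG_{t-1}$, the state $X_{t-1}$ has law $\nu_{t-1}$. Given also $X_{t-1}=z$, the pair $(X_{t,\Kb},Y_{t,K})$ has density $p_\Kb(z,x)g_K(x,y)$, and the second factor does not involve $z$. By Bayes' formula, the conditional law of $X_{t-1}$ given $\cH_t$ is therefore $B_{t-1}(X_t,\cdot)$.

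Since $K\subseteq O_K$, the function $\alpha_{t-1}$ depends on the data only through $Y_{1:t-1,O_K}$. Since $K\subseteq\Kb$, all arguments of $f_{t,K}$ other than $X_{t-1}$ are $\cH_t$-measurable. Hence \eqref{eq:forward} reads $A_t=\E[A_{t-1}+f_{t,K}\mid\cH_t]$, and \eqref{eq:window} gives $\hF_{t,K}=\E[A_t\mid\cG_t]$. These identities hold first for non-negative $f_{t,v}$ and then, almost surely, for integrable ones. Taking expectations and summing over $K$ proves Part~1.

As $\cG_{t-1}$ is contained in both $\cG_t$ and $\cH_t$, Part~1 implies
\[
\E[\hF_{t,K}\mid\cG_{t-1}]=\E[A_t\mid\cG_{t-1}]=\hF_{t-1,K}+\E[f_{t,K}\mid\cG_{t-1}].
\]
For the score, the last term vanishes by \eqref{eq:centred}. Given $(X_{1:t-1},Y_{1:t-1})$, the terms $f_{t,v}$, $v\in K$, are independent and centred, while $A_{t-1}$ is constant. Jensen's inequality thus gives $\E|A_t|^2\le\E|A_{t-1}|^2+\sum_{v\in K}\E|f_{t,v}|^2$ and $\E|\hF_{T,K}|^2\le\E|A_T|^2$. This proves Part~2.

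Replacing $\Kb$ by $\V$ enlarges $\cH_t$, so Part~1 gives $\E[A_t^*\mid\cH_t]=\E[A^*_{t-1}+f_{t,K}\mid\cH_t]$. Therefore
\[
A_t-A_t^*=\E[A_{t-1}-A_{t-1}^*\mid\cH_t]-\bigl(A_t^*-\E[A_t^*\mid\cH_t]\bigr).
\]
The two terms on the right are orthogonal, whence $\E[(A_t-A_t^*)^2]\le\E[(A_{t-1}-A_{t-1}^*)^2]+\E[\var(A_t^*\mid\cH_t)]$. For $\Kb=\V$, \eqref{eq:smoother} is the usual backward decomposition of the law of $X_{1:T}$ given $\cG_T$. The error in Part~3 thus equals $\E[A_T-A_T^*\mid\cG_T]$, and summing over $t$ completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{prop:clt}--\ref{prop:particles}}\label{app:asymptotics}

\subsection{Outline}

Lemma~\ref{lem:comparison} is a comparison inequality of Dobrushin type, adapted from the method of \cite{rvh14}. We use it in Lemma~\ref{lem:local} to show that each term of $\hF_T$ depends little on distant data. Lemma~\ref{lem:data} controls the fluctuations of sums of such terms. Their means are known from Proposition~\ref{prop:martingale}. Assumptions~\ref{as:mixing} and \ref{as:dependence} are in force throughout, and $C$ denotes a constant whose value may change.

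Under Assumption~\ref{as:dependence}b, we take single vertices as cells. Two distinct cells are \emph{adjacent} if some $\cN(v)$ meets both. This defines a graph with degree at most $\ell\Delta^2$, whose distance we denote by $d$. The letters $i,j$ now denote pairs $(t,c)$ of a time $t\le T$ and a cell, and we set $|(t,c)-(s,c')|:=|t-s|+d(c,c')$. We write $\osc_i(F)$ for the largest change in a function $F$ caused by altering its $i$th coordinate, and $\osc(F):=\sup F-\inf F$.

Put $M:=\varepsilon^{\ell(\Delta+2)}$, $\rho:=1-M^{-4}$ and $\e^\gamma:=\rho^{-1/2}$. For a non-negative matrix $\Gamma=(\Gamma_{ij})$, let $\|\Gamma\|$ be the largest row or column sum of $(\e^{\gamma|i-j|}\Gamma_{ij})$. This norm is submultiplicative and dominates the spectral norm. There is a constant $\kappa\in(0,1)$ such that $\|\Gamma\|\le C$ implies
\begin{equation}\label{eq:interpolation}
\max_j\sum_i\min(\lambda,\Gamma_{ij})\le C\lambda^\kappa\qquad\text{for all }\lambda\ge0.
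\end{equation}
Indeed, for any integer $k\ge0$, the sum is at most $\lambda(\ell\Delta^2+3)^k+\|\Gamma\|\e^{-\gamma k}$, and we may optimise over $k$.

\subsection{Comparison Inequality}

We call a law on $\X^t$, $t\le T$, \emph{admissible} if its density is proportional to
\[
\prod_{s=1}^t\prod_{v\in\V}p_v(x_{s-1},x_{s,v})\,g_{s,v}(x_{s,v})\ \prod_{v\in\Lambda}p_v(x_t,x_{t+1,v}).
\]
Here $x_{t+1}$ is fixed, and $\Lambda\subseteq\V$ is empty if $t=T$. Each transition factor may have its own parameter. The $g_{s,v}$ and the initial factors may be any functions of one component with values in $[\varepsilon^{-1},\varepsilon]$. A factor whose last argument is $x_{s,v}$, with $v\in c$, is said to be \emph{attached} to $(s,c)$. Both $\nu_t$ and $B_t(x,\cdot)$ are time-$t$ marginals of admissible laws, with $g_{s,v}=1$ for $v\notin O_K$.

\begin{lemma}\label{lem:comparison}
Under Assumption~\ref{as:dependence}a, there are non-negative matrices $\mathsf{E}$ and $\mathsf{B}$ with $\|\mathsf{E}\|\le C$ and $\|\mathsf{B}\|\le\rho^{1/4}$ such that the following holds for all admissible $\mu,\mu'$ and all bounded $F$.
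\begin{enumerate}
\item If $\mu$ and $\mu'$ differ in a single factor attached to $j$, and the ratio $h$ of its two versions satisfies $\sup h\le\e^\beta\inf h$, then $|\mu'(F)-\mu(F)|\le\beta\sum_i\osc_i(F)\mathsf{E}_{ij}$.
\item If they differ only in the value of $x_{t+1,c'}$, and $F$ depends only on $x_t$, then $|\mu'(F)-\mu(F)|\le\sum_i\osc_i(F)\mathsf{B}_{i,(t+1,c')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a single column.} We call $x_{1:t,c}$ the column of $c$. Given the other columns, its density under $\mu$ is proportional to $\prod_r\chi_r(x_{r-1,c},x_{r,c})$, where each $\chi_r$ collects at most $\ell(\Delta+2)$ factors and thus takes values in $[M^{-1},M]$. The column is therefore a Markov chain whose forward and backward transition densities are at least $M^{-4}=1-\rho$.

Multiply this density by a function $h$ of the coordinates at times $s-1,s,s+1$ with $\sup h\le\e^\beta\inf h$, and normalise. The new law is at least $\e^{-\beta}$ times the old one. We may thus couple these coordinates so that they agree with probability at least $\e^{-\beta}$. The remaining coordinates are generated outwards by the same kernels under both laws, and the two copies can be merged with probability at least $1-\rho$ at each step. Consequently, the integral of any bounded $H$ changes by at most
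\begin{equation}\label{eq:column}
(1-\e^{-\beta})\sum_r\rho^{(|r-s|-1)_+}\osc_{(r,c)}(H).
\end{equation}

\emph{Step 2: interactions between columns.} Let $E_c$ denote conditional expectation under $\mu$ given all columns except that of $c$. Define
\[
\mathsf{H}_{(r,c),(s,c')}:=\rho^{(|r-s|-1)_+}\mathbf{1}\{d(c,c')\le1\},\qquad\mathsf{C}:=2\ell(\Delta+1)\delta\,\mathsf{H}.
\]
Since $\rho\e^\gamma<1$, the norm $\|\mathsf{H}\|$ is bounded in terms of $(\varepsilon,\Delta,\ell)$. We choose $\delta_0$ so that $\|\mathsf{C}\|\le1/2$, and we put $\mathsf{D}:=\sum_{k\ge0}\mathsf{C}^k$.

Suppose that $x_{s,c'}$ is altered, where $c'\ne c$. This affects at most $\ell(\Delta+1)$ transition factors $p_u$, and none of them involves the column of $c$ unless $c$ and $c'$ are adjacent. If $u\in c$, then $p_u$ is multiplied by a function with values in $[\e^{-\delta},\e^\delta]$. If $u\notin c$, then $p_u$ varies by a factor of at most $\e^\delta$ over the column of $c$, both before and after the alteration. Hence \eqref{eq:column} applies with $\beta=2\ell(\Delta+1)\delta$. For $j=(s,c')$, we obtain
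\[
\osc_j(E_cH)\le\osc_j(H)+\sum_r\osc_{(r,c)}(H)\,\mathsf{C}_{(r,c),j},\qquad\osc_j(E_{c'}H)=0.
\]
Let $w$ be the number of cells and $G:=w^{-1}\sum_cE_c$. The row vector of oscillations of $GH$ is then bounded by that of $H$ multiplied by $(1-w^{-1})\Id+w^{-1}\mathsf{C}$. As $\mu$ is invariant under $G$, it follows that $G^kF\to\mu(F)$ uniformly and that
\[
w^{-1}\sum_{k\ge0}\osc_j(G^kF)\le\sum_i\osc_i(F)\mathsf{D}_{ij}.
\]
Now suppose that the conditional expectations $E_c'$ under $\mu'$ satisfy $|E_c'H-E_cH|\le\sum_rb_{(r,c)}\osc_{(r,c)}(H)$ for all $c$ and $H$. Then
\begin{equation}\label{eq:dobrushin}
|\mu'(F)-\mu(F)|=\Bigl|\sum_{k\ge0}\frac1w\sum_c\mu'\bigl([E_c'-E_c]G^kF\bigr)\Bigr|\le\sum_i\osc_i(F)(\mathsf{D}b)_i.
\end{equation}

\emph{Step 3: conclusion.} In Part~1, \eqref{eq:column} permits $b_i=\beta\mathsf{H}_{ij}$, so we may take $\mathsf{E}:=\mathsf{D}\mathsf{H}$.

In Part~2, at most $\ell$ factors change, and they are functions of $x_t$. We apply \eqref{eq:column} with $s=t$. For the column of $c'$, we have $\e^\beta\le\varepsilon^{4\ell}\le M^4$ and so $1-\e^{-\beta}\le\rho$. For adjacent columns, we have $\beta\le2\ell\delta$. The other columns are unaffected. With $j=(t,c')$, this gives $b_i\le\mathsf{H}_{ij}$ for all $i$, and $b_i\le(\rho\Id+\mathsf{C})_{ij}$ for $i=(t,c)$. Since $\mathsf{D}=\Id+\mathsf{C}\mathsf{D}$, the claim follows from \eqref{eq:dobrushin} with
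\[
\mathsf{B}_{(t,c),(t+1,c')}:=(\rho\Id+\mathsf{C}+\mathsf{C}\mathsf{E})_{(t,c),(t,c')}
\]
and all other entries equal to zero. Finally, $\|\mathsf{B}\|\le\rho^{1/2}+C\delta\le\rho^{1/4}$ if $\delta_0$ is small enough.
\end{proof}

\subsection{Locality of the Blocked Smoother}

Fix $v\in K$, a time $t$ and a function $f=f_{t,v}$ with $|f|\le1$. Let $i=(t,c)$, where $c$ is the cell of $v$. Set $\phi_t(x):=\int B_{t-1}(x,\dd z)f(z,x,y_t)$, or $\phi_1:=f$ if $t=1$, and $\phi_{r+1}:=B_r\phi_r$ for $r\ge t$. Then $\Q_T^K(f)=\nu_T(\phi_T)$. If $\Q'$ is formed as in \eqref{eq:smoother} from any other law $\nu_T'$ and kernels $B_r'$, and $\Q'_{[r]}$ denotes its time-$r$ marginal, then telescoping gives
\begin{equation}\label{eq:telescope}
\Q'(f)-\Q_T^K(f)=(\nu_T'-\nu_T)(\phi_T)+\sum_{r=\max(t-1,1)}^{T-1}\Q'_{[r+1]}\bigl([B_r'-B_r]\phi_r\bigr).
\end{equation}
In the term with $r=t-1$, the kernels at $x$ act on $\phi_{t-1}:=f(\cdot,x,y_t)$.

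\begin{lemma}\label{lem:local}
There is a matrix $\Gamma$ with $\|\Gamma\|\le C$ such that the following holds for all $\theta$ and all data.
\begin{enumerate}
\item Altering the observations with index $j$ changes $\Q_T^K(f)$ by at most $\Gamma_{ij}$.
\item For fixed $f$, the map $\theta\mapsto\Q_T^K(f)$ is $C$-Lipschitz.
\item Under the conditions of Proposition~\ref{prop:efficiency}, $|\Q_T^K(f)-\E[f\mid Y_{1:T}]|\le C\e^{-k/C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that Assumption~\ref{as:dependence}b holds. The marginals of $\nu_T$ and $B_r$ on $\cN(\Kb)$ then involve only factors within a bounded distance of $v$, because the others are absent or integrate to one. Multiplying one factor by a function $h$ with $\sup h\le\e^\beta\inf h$ moves each of these at most $\ell$ kernels by at most $\beta$ in total variation. Parts~1 and 2 follow, with $\Gamma_{ij}=C\mathbf{1}\{|i-j|\le C\}$.

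Now suppose that Assumption~\ref{as:dependence}a holds. Let $\mathsf{N}_{ij}:=\mathbf{1}\{|i-j|\le2\}$ and $\mathsf{G}:=2\mathsf{N}\sum_{l\ge0}\mathsf{B}^l$, so that $\|\mathsf{G}\|\le C$ and $\mathsf{G}=2\mathsf{N}+\mathsf{G}\mathsf{B}$. Since $\osc_j(f)\le2\mathsf{N}_{ij}$, Part~2 of Lemma~\ref{lem:comparison} and induction over $r$ give
\begin{equation}\label{eq:G}
\osc_{(r,c')}(\phi_r)\le\mathsf{G}_{i,(r,c')},\qquad r\ge t-1.
\end{equation}
By \eqref{eq:telescope}, \eqref{eq:G} and Part~1 of Lemma~\ref{lem:comparison}, altering one factor attached to $j$ changes $\Q_T^K(f)$ by at most $\beta(\mathsf{G}\mathsf{E})_{ij}$.

The observations with index $j$ enter at most $\ell$ factors, for which $\beta\le4\log\varepsilon$. They enter $f$ itself only if $j=i$. This proves Part~1 with $\Gamma:=2\Id+4\ell\log(\varepsilon)\mathsf{G}\mathsf{E}$. For Part~2, replace $\theta$ by $\theta'$ in one factor at a time, with $\beta\le2L|\theta-\theta'|$, and sum over $j$.

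For Part~3, note that any cell which is not contained in $\Kb\cap O_K$ has distance at least $(k-\ell)/(2R+\ell)$ from $c$. Let $B_r^*$ and $\phi_r^*$ correspond to $\Kb=\V$. By \eqref{eq:smoother}, $B_r(x,\cdot)$ is a mixture of the laws $B_r^*(x',\cdot)$ with $x'_\Kb=x_\Kb$. Hence $B_r\phi_r^*(x)$ is an average of $\phi_{r+1}^*(x')$ over such $x'$. Applying \eqref{eq:G} to $\phi^*_{r+1}$ gives
\[
|[B_r-B_r^*]\phi_r^*|\le\sum_{c'\not\subseteq\Kb}\mathsf{G}_{i,(r+1,c')}.
\]
By \eqref{eq:telescope}, replacing $\Kb$ by $\V$ therefore changes $\Q^K_T(f)$ by at most $C\e^{-k/C}$. Restoring the observation factors outside $O_K$ one at a time changes it by at most $\sum_s\sum_{c'\not\subseteq O_K}\Gamma_{i,(s,c')}\le C\e^{-k/C}$, and results in the exact smoother.
\end{proof}

\subsection{Fluctuations of the Data}

For $j=(s,c)$, let $Z_j:=(X_{s,c},Y_{s,c})$ and $f_j^\theta:=\sum_{v\in c}f_{s,v}^\theta$. In this subsection and the next, oscillations refer to the coordinates $Z_j$.

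\begin{lemma}\label{lem:data}
There is a matrix $\mathsf{P}$ with $\|\mathsf{P}\|\le C$ such that the following holds for all $\theta$ and all bounded real functions $H$ of $Z$.
\begin{enumerate}
\item $\E_\theta\exp(H-\E_\theta H)\le\exp(C\sum_i\osc_i(H)^2)$ and $\var_\theta(H)\le C\sum_i\osc_i(H)^2$.
\item $\nabla_\theta\E_\theta H=\sum_j\E_\theta[Hf_j^\theta]$, and $|\E_\theta[Hf_j^\theta]|\le C\sum_i\osc_i(H)\mathsf{P}_{ij}$.
\item Let $H=\sum_ih_i$ with $\osc_j(h_i)\le C\Gamma_{ij}$. Along any sequence with $n\to\infty$ and $\var(H)/n\to\varsigma^2$, we have $n^{-1/2}(H-\E H)\Rightarrow\mathrm{N}(0,\varsigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We combine a Kalikow-type decomposition \cite{kalikow} with the coupling approach to concentration \cite{chazottes}. Under Assumption~\ref{as:dependence}a, let $\bar p_c$ be $p_c$ with its first argument fixed outside $c$. Then $p_c\ge\e^{-\ell\delta}\bar p_c$ and $\bar p_c\ge\varepsilon^{-\ell}$. Thus $p_c$ is a mixture, with constant weights, of three kernels. The first has weight $\e^{-\ell\delta}\varepsilon^{-\ell}$ and ignores the previous state. The second reads only the cell $c$. The third has weight at most $\ell\delta$ and reads $c$ and the adjacent cells.

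Generate the model from independent variables $U_j$, where $U_j$ selects the kernel and supplies the randomness for $Z_j$. Draw an arrow from $(t,c)$ to each $(t-1,c')$ which is read. The matrix $\mathsf{A}$ of arrow probabilities satisfies $\|\mathsf{A}\|\le\e^\gamma(\rho+C\delta)\le\rho^{1/4}$ after a final reduction of $\delta_0$. The probability of a path from $i$ to $j$ is at most $\mathsf{P}_{ij}$, where $\mathsf{P}:=\sum_{l\ge0}\mathsf{A}^l$. Under Assumption~\ref{as:dependence}b, we let each cell read itself and all adjacent cells, and we take $\mathsf{P}_{ij}:=\mathbf{1}\{|i-j|\le2\ell\}$.

Reveal the $U_j$ in order of time, and let $\mathcal{D}_jH$ be the martingale increment of $H$ at $j$. Resampling $U_j$ can change $Z_i$ only if there is a path from $i$ to $j$. This event depends only on variables with later times than $j$. Therefore
\begin{equation}\label{eq:increment}
|\mathcal{D}_jH|\le\sum_i\osc_i(H)\mathsf{P}_{ij}.
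\end{equation}
The squares of these bounds sum to at most $\|\mathsf{P}\|^2\sum_i\osc_i(H)^2$. Part~1 follows from the Azuma--Hoeffding inequality and the orthogonality of the increments.

The identity in Part~2 is obtained by differentiating the joint density of $Z$. The variable $f_j^\theta$ is bounded, is known once $U_j$ has been revealed, and has conditional mean zero before that. Hence $\E_\theta[Hf_j^\theta]=\E_\theta[(\mathcal{D}_jH)f_j^\theta]$, and \eqref{eq:increment} gives the bound.

For Part~3, let $h_i^k:=\E[h_i\mid U_j:|i-j|\le k]$. Resampling all the other $U_j$ shows that
\[
\E|h_i-h_i^k|\le C\sum_{j:|i-j|>k}(\Gamma\mathsf{P})_{ij}\le C\e^{-\gamma k}.
\]
As $h_i-h_i^k$ is bounded by $C$, its $L^2$ norm is at most $C\e^{-\gamma k/2}$. Conditional expectations given subsets of the $U_j$ commute, so \eqref{eq:increment} also gives $|\mathcal{D}_j(h_i-h_i^k)|\le C(\Gamma\mathsf{P})_{ij}$. By \eqref{eq:interpolation},
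\[
\var\Bigl(H-\sum_ih_i^k\Bigr)\le C\sum_j\Bigl(\sum_i\min\bigl(\e^{-\gamma k/2},(\Gamma\mathsf{P})_{ij}\bigr)\Bigr)^2\le Cn\,\e^{-\kappa\gamma k}.
\]
For fixed $k$, the centred $h_i^k$ are uniformly bounded and have a dependency graph of bounded degree. A sum of at most $n$ such variables is asymptotically normal if its variance is of order $n$ \cite{janson}, and it is $o_{\mathbb{P}}(\sqrt n)$ if its variance is $o(n)$. Every subsequence has a further subsequence along which $\var(\sum_ih_i^k)/n$ converges for all $k$. Letting first $n\to\infty$ and then $k\to\infty$ proves Part~3.
\end{proof}

\subsection{Central Limit Theorem and Efficiency}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Write $S^\theta=\sum_is_i^\theta$, where $s^\theta_{(t,c)}$ collects the terms $\Q_T^K(f_{t,v}^\theta)$ with $v\in c$. By Lemma~\ref{lem:local} and Assumption~\ref{as:mixing},
\begin{equation}\label{eq:terms}
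|s_i^\theta|\le C,\qquad\osc_j(s_i^\theta)\le C\Gamma_{ij},\qquad|s_i^\theta-s_i^{\theta'}|\le C|\theta-\theta'|.
\end{equation}

We first treat the fluctuation $\varXi(\theta):=n^{-1/2}(S^\theta-\E_{\theta_0}S^\theta)$. By \eqref{eq:interpolation} and \eqref{eq:terms}, $\osc_j(S^\theta)\le C$ and $\osc_j(S^\theta-S^{\theta'})\le C|\theta-\theta'|^\kappa$. By Part~1 of Lemma~\ref{lem:data}, $\E|\varXi(\theta_0)|^2\le C$, and the continuous process $\varXi$ has sub-Gaussian increments for the metric $C|\theta-\theta'|^\kappa$. Dudley's entropy bound \cite[Section~13.1]{blm} then yields
\begin{equation}\label{eq:chaining}
\E\sup_{|\theta-\theta_0|\le r}|\varXi(\theta)-\varXi(\theta_0)|\le Cr^\kappa,\qquad\E\sup_{\theta\in\Theta}|\varXi(\theta)|\le C.
\end{equation}

Next, we treat the mean. By Part~2 of Lemma~\ref{lem:data}, the Jacobian of $\vartheta\mapsto n^{-1}\E_\vartheta S^\theta$ is
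\[
J(\vartheta,\theta):=n^{-1}\sum_{i,j}\E_\vartheta[s_i^\theta(f_j^\vartheta)^\top],
\]
and its $(i,j)$th term is bounded by $C(\Gamma\mathsf{P})_{ij}$. Each term is also $C$-Lipschitz in $(\vartheta,\theta)$. Indeed, the integrand is Lipschitz in both parameters, and its oscillations sum to at most $C$, so that the same part of Lemma~\ref{lem:data} controls the dependence through $\E_\vartheta$. By \eqref{eq:interpolation}, $J(\cdot,\cdot)$ is therefore H\"older continuous with exponent $\kappa$ and constant $C$. Moreover, $J(\theta_0,\theta_0)=J$ by Fisher's identity.

We now use \eqref{eq:unbiased} to write $\E_{\theta_0}S^\theta=\E_{\theta_0}S^\theta-\E_\theta S^\theta$. Integrating $J(\cdot,\theta)$ along the segment from $\theta_0$ to $\theta$ gives
\begin{equation}\label{eq:expansion}
n^{-1}S^\theta=-J(\theta-\theta_0)+\varrho(\theta)+n^{-1/2}\varXi(\theta),\qquad|\varrho(\theta)|\le C|\theta-\theta_0|^{1+\kappa}.
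\end{equation}
Eventually, the singular values of $J$ exceed some $\sigma>0$. Choose $r$ so that the ball $\{|\theta-\theta_0|\le r\}$ lies in $\Theta$ and $|\varrho(\theta)|\le\sigma|\theta-\theta_0|/2$ on it. If $\sup|\varXi|\le\sigma r\sqrt n/2$, then the continuous map $\theta\mapsto\theta+J^{-1}S^\theta/n$ sends the ball into itself, and Brouwer's theorem provides a root. By \eqref{eq:chaining}, this event has probability tending to one.

By \eqref{eq:expansion}, every root in the ball satisfies $\sqrt n\,|\hat\theta-\theta_0|\le2\sigma^{-1}\sup|\varXi|$. Using \eqref{eq:chaining} and \eqref{eq:expansion} again, we obtain $\sqrt n\,J(\hat\theta-\theta_0)=\varXi(\theta_0)+o_{\mathbb{P}}(1)$. Part~3 of Lemma~\ref{lem:data}, applied to linear combinations of the components of $S$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficiency}]
Under Assumption~\ref{as:dependence}a, Part~1 of Lemma~\ref{lem:local} also applies to the exact smoother. Together with Part~3 of that lemma and \eqref{eq:interpolation}, it gives
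\[
\osc_j(\hF_T-\F_T)\le C\sum_i\min(\e^{-k/C},\Gamma_{ij})\le C\e^{-\kappa k/C}.
\]
By Proposition~\ref{prop:martingale}, $\hF_T-\F_T$ has mean zero. Part~1 thus follows from the variance bound in Lemma~\ref{lem:data}.

Applied to the components of the score, Part~1 gives $\E|S-S_*|^2\le Cn\e^{-c_2k}$. By the Cauchy--Schwarz inequality, the spectral norm of $J-\cI$ is at most $\sigma/2$ once $k$ is large enough. Then $J+J^\top\succeq\sigma\Id$, and $J^{-1}$ has spectral norm at most $2/\sigma$. Let $W:=S-J\cI^{-1}S_*$ be the residual of the linear regression of $S$ on $S_*$. It is also the residual of $S-S_*$, so $\E|W|^2\le Cn\e^{-c_2k}$. Since $W$ and $S_*$ are uncorrelated,
\[
J^{-1}\varSigma J^{-\top}=\cI^{-1}+n^{-1}J^{-1}\E[WW^\top]J^{-\top},
\]
which proves Part~2.
\end{proof}

\subsection{Particle Error}

\begin{proof}[Proof of Proposition~\ref{prop:particles}]
Fix the data, $\theta$ and $K$, and write $O:=O_K$. Constants $C_*$ may also depend on $\card(\Kb\cup O)$. Let $\nu_t^N:=\sum_lW_t^l\delta_{X_t^l}$. We first show that
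\begin{equation}\label{eq:pf}
\E|\nu_t^N(F)-\nu_t(F)|\le C_*N^{-1/2}\osc(F)
\end{equation}
for all $t$ and all $F$ which depend only on the components in $\cN(\Kb)\cup O$. We use the decomposition of \cite{dmg}. Let $h_s(x)$ be the density of $y_{s:t,O}$ given $X_s=x$, and define
\[
F_s(x):=\E[F(X_t)\mid X_s=x,\,y_{s:t,O}],\qquad\Phi_s(\mu):=\mu(h_sF_s)/\mu(h_s).
\]
Let $\mu_s^N$ be the unweighted empirical measure of the particles at time $s$, and let $\bar\mu_s$ be their common law given the past. Then $\Phi_t(\mu_t^N)=\nu_t^N(F)$, $\Phi_s(\bar\mu_s)=\Phi_{s-1}(\mu_{s-1}^N)$ and $\Phi_1(\bar\mu_1)=\nu_t(F)$. Hence
\[
\nu_t^N(F)-\nu_t(F)=\sum_{s=1}^t\frac{\mu_s^N\bigl(h_s[F_s-\Phi_s(\bar\mu_s)]\bigr)}{\mu_s^N(h_s)}.
\]
Each numerator is an average of conditionally independent centred variables. The $s$th term thus has $L^1$ norm at most $N^{-1/2}\osc(F_s)\sup h_s/\inf h_s$. Under Assumption~\ref{as:dependence}b, this already proves \eqref{eq:pf}.

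Under Assumption~\ref{as:dependence}a, the law of $X_{s+1:t}$ given $X_s=x$ and any subset of the observations is admissible after a shift of time, with initial factors $p_v(x,\cdot)$. Replacing these factors one at a time by $p_v(x',\cdot)$ and using Part~1 of Lemma~\ref{lem:comparison} gives $\osc(F_s)\le C_*\e^{-\gamma(t-s)}\osc(F)$. Furthermore,
\[
h_s(x)=\prod_{r=s}^t\E[g_O(X_r,y_r)\mid X_s=x,\,y_{s:r-1,O}].
\]
The $r$th factor is at least $\varepsilon^{-\card O}$ and, by the same argument, has oscillation at most $C_*\e^{-\gamma(r-s)}$. Thus $\sup h_s/\inf h_s\le C_*$, and \eqref{eq:pf} follows.

Algorithm~\ref{alg:main} evaluates \eqref{eq:smoother} with $\nu_r^N$ in place of $\nu_r$. Denote the resulting kernels by $B_r^N$ and the resulting law by $\Q'$. We bound the terms of \eqref{eq:telescope} for $f=f_{t,v}$ with $|f|\le1$. As $B_r(x,\cdot)\ge\varepsilon^{-2\card\Kb}\nu_r$, the oscillations $\osc(\phi_r)$ decay geometrically in $r-t$ and sum to at most $C_*$. For fixed $x$,
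\[
[B_r^N-B_r]\phi_r(x)=\frac{\nu_r^N\bigl(p_\Kb(\cdot,x)[\phi_r-B_r\phi_r(x)]\bigr)}{\nu_r^N(p_\Kb(\cdot,x))}.
\]
The integrand in the numerator is centred under $\nu_r$. By \eqref{eq:pf}, this expression therefore has $L^1$ norm at most $C_*N^{-1/2}\osc(\phi_r)$. It depends only on $x_\Kb$ and on the particles at time $r$. We also have $\Q'_{[r+1]}\le\varepsilon^{2\card\Kb}\nu_{r+1}^N\le C_*\mu_{r+1}^N$. Given the past, the components in $\Kb$ of each particle at time $r+1$ have a joint density bounded by $\varepsilon^{\card\Kb}$. Consequently, the $r$th term of \eqref{eq:telescope} has $L^1$ norm at most $C_*N^{-1/2}\osc(\phi_r)$. The first term is covered directly by \eqref{eq:pf}. Summing over $r$, and then over $t$ and $v$, proves Part~1.

For Part~2, choose $\tau_0$ so small that $\Id-\tau J$ has spectral norm at most $1-\tau\sigma/4$ for $\tau\le\tau_0$. This is possible because $J$ is bounded and $J+J^\top\succeq\sigma\Id$. Choose $r$ so that $|\varrho(\theta)|\le\sigma|\theta-\theta_0|/8$ whenever $|\theta-\theta_0|\le r$. The projection $\Pi$ does not increase the distance to $\theta_0$. Hence \eqref{eq:chaining}, \eqref{eq:expansion} and Part~1 give
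\[
\E|\theta[q+1]-\theta_0|\le(1-\tau\sigma/8)\,\E|\theta[q]-\theta_0|+\tau C_*(n^{-1/2}+N^{-1/2}).
\]
Iterating this inequality proves the claim.
\end{proof}

\end{document}
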